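# A periodic Minty theorem for monotone circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite circuits of two-terminal maximal monotone resistors and linear time-invariant capacitors, inductors, transformers and gyrators are studied on square integrable periodic signals. The port relation of such a circuit is shown to be either empty or dense in a maximal monotone relation. The topology is arbitrary, and no coercivity, growth condition or constraint qualification is imposed. A finite linear feasibility problem, the same for every period, decides between the two cases. The closure is the port relation of an explicit reduced circuit, and no closure is needed when the resistor laws are strictly increasing. In the feasible case, every bounded periodic source applied through a resistor has a bounded periodic response, with a bound independent of the period. For ideal sources, the inputs which have a periodic response are determined up to closure.

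## I. Introduction

Maximal monotonicity combines two properties. Monotonicity expresses dissipation, and passes from the elements of a circuit to its ports by Tellegen's theorem. Maximality expresses solvability, and can be destroyed by interconnection. For resistive circuits, this difficulty was settled by Minty [1]. A network of maximal monotone resistors has a solution exactly when Kirchhoff's laws can be met with each current and each voltage in the interval allowed by its resistor. The shape of the resistor curves plays no role.

Chaffey and Sepulchre [2] proposed maximal monotonicity *on a space of periodic signals* as the nonlinear counterpart of passivity, and used it to compute steady states by splitting algorithms. They obtain maximality by assuming Rockafellar's interior condition [3] at every interconnection [2, Assumption 1]. They obtain periodic responses by assuming that every inverted subcircuit is coercive and Lipschitz [2, Thm. 2]. In continuous time, both hypotheses fail for a diode in series with an inductor. This leaves open which circuits are maximal monotone, and which inputs have a periodic response.

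Related questions have a long history in state space. Brézis [4] proved the existence of periodic solutions of monotone evolution equations under a coercivity condition. Well-posedness of the initial value problem for passive systems with monotone feedback is treated in [5]–[7], and periodic solutions are constructed in [8] under strong monotonicity. Recently, Qu, Wu and Chaffey [9] obtained periodic responses under quantitative gain conditions, which also allow nonlinear storage elements. These results on periodic solutions do not cover general circuits with ideal diodes, saturations or undamped resonators.

In this paper, we extend Minty's theorem to periodic signals, for all finite circuits of two-terminal maximal monotone resistors and linear time-invariant lossless elements. If the circuit passes Minty's test at zero frequency, the closure of its port relation is maximal monotone for every period. If it fails, it has no periodic trajectory. The main step is a regularity estimate which does not depend on the slopes of the resistor laws. It rests on the fact that the non-reciprocal part of a resistive network stays bounded however the resistances vary.

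The paper has three parts. Sections II–IV give examples, define the class of circuits and state the two main theorems. Sections V and VI prove them. Section VII draws consequences for transients and for computation.

## II. Motivating examples

Three series interconnections show what can be expected.

Consider first an inductor and a Shockley diode,
$$v=L\,\frac{di}{dt}+V_T\ln(1+i/I_s).$$
The first term is defined only for absolutely continuous currents, and the second only for currents above $-I_s$. Both domains have empty interior among square integrable signals, so the sum theorem of [3] does not apply. We will see that the sum is nevertheless maximal.

Consider next a peak detector: a capacitor in series with an ideal diode, whose law is $i\ge0$, $v_d\le 0$, $iv_d=0$. A periodic capacitor voltage forces $i$ to have zero mean. Hence $i=0$, the capacitor voltage is constant, and the port relation is
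$$\{(v,i)\mid i=0,\ v\text{ is essentially bounded above}\}.$$
This relation is not closed, so it is not maximal. Its closure is the open circuit, which is maximal. A general theorem must therefore allow a closure.

Finally, let $\mathcal S$ be the span of $\cos t$ and $\sin t$, and consider the ideal filter $\{(i,v)\mid i\in\mathcal S,\ v\perp\mathcal S\}$ on $2\pi$-periodic signals. It is linear, lossless, time-invariant and maximal monotone. Connect it in series with a current limiter, whose law is the normal cone of $[-1,1]$. A sinusoid of amplitude at most one reaches the limits only on a null set, so the limiter voltage vanishes. The port relation is
$$\{(i,v)\mid i\in\mathcal S,\ \|i\|_\infty\le1,\ v\perp\mathcal S\}.$$
It is closed and nonempty, but is properly contained in the relation of the filter. Here maximality fails even after closure, because the limiter would have to produce impulses. Our main result shows that this cannot happen in a finite circuit.

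## III. Maximal monotone relations

### A. Signal spaces

Let $L_{2,T}$ be the space of $T$-periodic vector signals which are square integrable over a period, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Euclidean inner product and norm are written $a\cdot b$ and $|a|$.

A relation on a Hilbert space is *monotone* if $\langle u_1-u_2,y_1-y_2\rangle\ge0$ for any two of its pairs $(u_1,y_1)$, $(u_2,y_2)$. It is *maximal* if it has no proper monotone extension. Maximal monotone relations are closed. A monotone relation is maximal if and only if $u+y$ takes every value as $(u,y)$ ranges over it [10].

### B. Device laws

A *resistor law* is a maximal monotone relation $N\subset\mathbb R^2$. Equivalently [10],
$$N=\{(\pi(s),\,s-\pi(s))\mid s\in\mathbb R\},\tag{1}$$
where $\pi$ is nondecreasing and 1-Lipschitz. The domain and range of $N$ are intervals, and we call their product the *rectangle* of $N$.

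If one of these intervals contains its lower endpoint $c$, then (1) shows that $N$ contains a half-line on which that variable equals $c$ and the other tends to $-\infty$. At an upper endpoint, the other variable tends to $+\infty$.

### C. Lossless interconnections

Give each of finitely many elements a pair of *partner* variables $(a_k,b_k)$, and collect all the variables in a vector $\xi$.

**Definition 1.** A *lossless interconnection*, or Dirac structure, is a subspace $\mathcal D$ on which $\sum_k a_kb_k=0$, and whose dimension is the number of elements.

Equivalently, $\mathcal D$ is its own orthogonal complement for the pairing
$$[\xi,\xi']=\sum_k(a_kb_k'+b_ka_k').$$
Thus every linear functional vanishing on $\mathcal D$ has the form $[\nu,\cdot]$ with $\nu\in\mathcal D$. Any network of wires, ideal transformers and gyrators defines a lossless interconnection [11].

An element $k$ can be *eliminated* by imposing $a_k=0$ and forgetting $b_k$, or conversely. The result is again lossless [11]. The forgotten variable can be chosen as a linear function of the remaining ones.

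The following normal form is standard. We include the proof to fix the precise statement.

**Lemma 1.** *Let some elements of a lossless interconnection $\mathcal D$ be designated as storage elements. After exchanging $a_k$ and $b_k$ for some of the other elements, there are skew-symmetric matrices $J,D$, a matrix $B$ with $(J,B)$ controllable, and a linear map $\iota$, with the following property. For all $x$ and $a$, the vector with storage variables $(\iota x,\ \iota(Jx+Ba))$ and remaining variables $(a,\ -B^\top x-Da)$ lies in $\mathcal D$.*

*Proof.* Apply one orthogonal change of coordinates to both the $a$- and the $b$-variables of the storage elements, so that some storage $a$-variables are independent on $\mathcal D$ and the rest vanish on $\mathcal D$. The partners of the latter are unconstrained. Set them to zero and discard these elements.

We now enlarge this independent set by one variable from each remaining element. Suppose that, at some stage, both $a_k$ and $b_k$ were combinations of the variables already chosen. These two linear relations would correspond to vectors $\nu,\nu'\in\mathcal D$ with $[\nu,\nu']=1$, which is impossible. The choice can therefore be completed.

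Calling the chosen variables $a$, we find that $\mathcal D$ is the graph of a matrix. By losslessness, this matrix is skew-symmetric, and we write it as $\begin{pmatrix}J&B\\-B^\top&-D\end{pmatrix}$. Finally, restrict $x$ to the controllable subspace of $(J,B)$, in orthonormal coordinates. ∎

## IV. Monotone circuits

### A. Trajectories

A *monotone circuit* is a lossless interconnection $\mathcal D$ of finitely many elements of three kinds.

1. A *storage element* has variables $(x_k,\dot x_k)$. This describes a linear capacitor with $x_k=\sqrt C\,v$, or a linear inductor with $x_k=\sqrt L\,i$.
2. A *resistor* has variables $(a_k,b_k)\in N_k$, where $N_k$ is a resistor law.
3. A *port* has variables $(u_k,-y_k)$, where $u_k$ is its voltage and $y_k$ is the current entering the circuit.

A *$T$-periodic trajectory* is a signal $\xi\in L_{2,T}$, with $x$ absolutely continuous and $T$-periodic, which lies in $\mathcal D$ and obeys the resistor laws almost everywhere. The *port relation* $M_T$ is the set of pairs $(u,y)$ of such trajectories.

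The difference of two trajectories satisfies
$$\Delta u\cdot\Delta y=\frac{d}{dt}\frac{|\Delta x|^2}{2}+\sum_{\text{resistors}}\Delta a_k\,\Delta b_k,\tag{2}$$
so $M_T$ is monotone. We say that a trajectory has *source* $e$ if $u+y=e$. This describes voltage sources with unit internal resistance. Other positive resistances are obtained by rescaling the port variables.

### B. Feasibility and the reduced circuit

A *relaxed trajectory* is defined like a trajectory, with each law $N_k$ replaced by its rectangle. The relaxed trajectories form a convex set.

**Definition 2.** The circuit is *feasible* if the set $\mathcal P$ of constant relaxed trajectories is nonempty.

This is Minty's test, with capacitors open, inductors shorted and ports unconstrained. It is a finite system of linear equations and inequalities, some of which may be strict. It involves neither $T$ nor the capacitances and inductances. It is passed whenever all the laws contain the origin.

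**Definition 3.** In a feasible circuit, a resistor variable is *pinned* if it equals one fixed endpoint of its interval throughout $\mathcal P$. The resistor is then also called pinned. The *reduced circuit* is obtained by replacing the law of each pinned resistor by the whole line on which the pinned variable has this value. Its port relation is denoted by $\widehat M_T$.

Lemma 4 below shows that a resistor has at most one pinned variable. The reduction therefore replaces pinned resistors by constant sources. In the peak detector, it replaces the diode by an open circuit.

### C. Main results

**Theorem 1.** *For a monotone circuit and any $T>0$, the following are equivalent.*

1. *The circuit is feasible.*
2. *The circuit has a constant trajectory.*
3. *$M_T$ is nonempty.*
4. *Every bounded $T$-periodic signal is the source of a bounded $T$-periodic trajectory.*
5. *The closure of $M_T$ is maximal monotone on $L_{2,T}$.*

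*When they hold, the closure of $M_T$ equals $\widehat M_T$. Moreover, the trajectory in statement 4 can be chosen with a bound that depends only on the circuit and on a bound for the source, and not on $T$.*

A pinned law contains a half-line parallel to an axis. The next corollary is therefore immediate.

**Corollary 1.** *If a monotone circuit is feasible and none of its resistor laws contains a horizontal or vertical half-line, then $M_T$ is maximal monotone for every $T$.*

This covers all strictly increasing laws, including the Shockley diode. Theorem 1 also gives a sum theorem without a constraint qualification. The sum of two port relations is the port relation of the parallel interconnection, so its closure is maximal whenever it is nonempty.

The second theorem concerns ideal sources. Let $\mathcal U_T$ be the convex set of port voltages of $T$-periodic relaxed trajectories.

**Theorem 2.** *Consider a feasible monotone circuit.*

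1. *Suppose $u$ is the port voltage of a $T$-periodic relaxed trajectory whose resistor variables are Lipschitz in time, and in which each unpinned resistor lies in the interior of its rectangle at all times. Then $u\in\operatorname{dom}M_T$.*
2. *$\operatorname{dom}M_T$ is a dense subset of $\mathcal U_T$.*

*The same statements hold for port currents, with the range of $M_T$ in place of its domain.*

Up to closure, the inputs with a periodic response thus depend on the resistors only through their rectangles. Before turning to the proofs, we revisit a circuit from [2].

**Example 1.** The ladder of [2, Example 3] has Shockley diodes in its series branches and parallel RC filters in its shunt branches. Its laws are strictly increasing and contain the origin, so it is maximal monotone in continuous time, for any number of sections.

Now let $u$ be any Lipschitz periodic voltage. Assign the voltage $u$ to the first diode, and zero to all currents and all other element voltages. The rectangle of a diode is $(-I_s,\infty)\times\mathbb R$, so this is a relaxed trajectory of the kind required by Theorem 2. Hence $u$ has a periodic response.

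## V. Estimates independent of the resistances

We will approximate the resistor laws by smooth ones, whose slopes may tend to zero or infinity. The two lemmas of this section give estimates which survive this limit.

The first is an analogue, for skew-symmetric matrices, of the boundedness of scaled projections [12], [13] and of the no-gain property of resistor networks [14].

**Lemma 2.** *Let $D$ be a real skew-symmetric $n\times n$ matrix. There are finitely many vectors $z_j$ and a constant $C$ such that, for every $m\in(0,\infty)^n$,*
$$G(m):=(D+\operatorname{diag}m)^{-1}=\sum_j\alpha_j(m)\,z_jz_j^\top+K(m),\tag{3}$$
*where $\alpha_j(m)\ge0$ and $K(m)$ is skew-symmetric with norm at most $C$. Furthermore, if $m_k=1$, the $k$th column of $G(m)$ has norm at most $C$.*

*Proof.* For $U\subseteq\{1,\dots,n\}$, let $D_U$ be the principal submatrix, with $\det D_\varnothing=1$, and let $\mu_U=\prod_{k\notin U}m_k$. Then
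$$\det(D+\operatorname{diag}m)=\sum_U\mu_U\det D_U,\qquad 
\operatorname{adj}(D+\operatorname{diag}m)=\sum_{U\ne\varnothing}\mu_U\operatorname{adj}D_U,$$
where submatrices are padded with zeros. The first identity holds for every square matrix, and the second follows by differentiating it with respect to the entries. Since $D$ is skew-symmetric, every $\det D_U$ is nonnegative.

If $|U|$ is odd, then $D_U$ is singular, and $\operatorname{adj}D_U$ is symmetric, of rank at most one, with nonnegative diagonal. It therefore has the form $zz^\top$. These terms give the sum in (3).

If $|U|$ is even and $D_U$ is singular, its nullity is at least two, so $\operatorname{adj}D_U=0$. The remaining terms give
$$K(m)=\sum_{U\neq\varnothing,\ \det D_U>0}\frac{\mu_U\det D_U}{\det(D+\operatorname{diag}m)}\,D_U^{-1}.$$
The weights are nonnegative and their sum is at most one. Hence $K(m)$ is skew-symmetric and bounded.

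Finally, let $m_k=1$ and let $g$ be the $k$th column of $G(m)$. Then $g_k=g\cdot(D+\operatorname{diag}m)g\ge g_k^2$, so $\sum_j\alpha_jz_{j,k}^2=g_k\le1$. This bounds $\alpha_j$ whenever $z_{j,k}\neq0$, and the other terms of the sum do not contribute to $g$. ∎

The second lemma is a form of the theorem that successive projections onto finitely many hyperplanes stay bounded [15], [16]. We give a proof of the version we need.

**Lemma 3.** *Given finitely many unit vectors $\zeta_j\in\mathbb R^q$, there is a norm $|\cdot|_*$ such that*
$$|\Pi p|_*\le\max(|p|_*,|c|)$$
*whenever $\Pi$ is the orthogonal projection onto a hyperplane $\{p\mid\zeta_j\cdot p=c\}$.*

*Proof.* Consider a finite product of such projections, each with $|c|\le1$. Write it as $p\mapsto\Lambda p+\beta$, and let $W$ be the span of the normals used. Then $\beta\in W$, and $\Lambda$ preserves $W$ and is the identity on $W^\perp$. We claim that
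$$\|\Lambda|_W\|\le\theta_d<1,\qquad|\beta|\le C_d\qquad\text{if }\dim W\le d,$$
with constants independent of the product. This is trivial for $d=0$, and we proceed by induction.

Let $\dim W=d$. Call the product *minimal* if the normals of all but its last factor span a proper subspace $W'$ of $W$. Let $\Lambda'$ be the linear part of those factors, and let $\zeta$ be the last normal. A unit vector $p\in W$ has $|\Lambda'p|=1$ only if $p\perp W'$. In that case $\Lambda'p=p$ is not orthogonal to $\zeta$, so the last factor shortens it.

This argument applies to every $\Lambda'$ which is the identity on $W'^\perp$ and maps $W'$ into itself with norm at most $\theta_{d-1}$. These maps form a compact set, and there are finitely many pairs $(W',\zeta)$. Minimal products therefore contract $W$ by a uniform factor $\theta_d\in[\theta_{d-1},1)$. They also have $|\beta|\le C_{d-1}+1$.

A general product whose normals span $W$ consists of one or more minimal products, followed by a product whose normals span a smaller space. The claim follows, with $C_d=C_{d-1}+(C_{d-1}+1)/(1-\theta_d)$.

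Let $\Omega$ be the closed convex hull of the unit ball and its images under all these products. It is compact and symmetric, and is invariant under each projection with $|c|\le1$. Take $|\cdot|_*$ to be the norm with unit ball $\Omega$. The inequality follows by scaling. ∎

## VI. Existence of periodic trajectories

### A. Circuits with an interior relaxed trajectory

We first solve the normal form of Lemma 1, with variables measured from a reference signal $(a^\star,b^\star)$.

**Proposition 1.** *Let $J,D$ be skew-symmetric and $(J,B)$ controllable. For $k=1,\dots,n$, let $N_k$ be a resistor law, and let $(a_k^\star,b_k^\star)$ be a Lipschitz $T$-periodic signal with values in a compact subset $\mathcal K_k$ of the interior of its rectangle. Let $P$ be a set of indices for which $N_k$ is the identity and $a_k^\star=b_k^\star=0$. Then, for every $e\in L_{2,T}$ whose components outside $P$ vanish, the system*
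$$\dot x=Jx+Ba,\qquad b=-B^\top x-Da,\qquad (a_k+a_k^\star,\ b_k+b_k^\star+e_k)\in N_k\tag{4}$$
*has a $T$-periodic solution with $\dot x,a,b\in L_{2,T}$.*

*If $e$ is bounded, the solution can be chosen bounded. The bound depends only on $J,B,D$, the $N_k$, the $\mathcal K_k$, the Lipschitz constant of $(a^\star,b^\star)$ and a bound for $e$. If $e,a^\star,b^\star$ are constant, the solution can be chosen constant.*

*Proof.* Constants $C$ may change from line to line, but never depend on the parameter $\varepsilon$ introduced below.

*Step 1: regularization.* Let $\pi_k$ parametrize $N_k$ as in (1). For small $\varepsilon>0$, set
$$\pi_k^\varepsilon(s)=(1-2\varepsilon)(\pi_k*\phi_\varepsilon)(s)+\varepsilon s,$$
where $\phi_\varepsilon$ is a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. The derivative of $\pi_k^\varepsilon$ lies in $[\varepsilon,1-\varepsilon]$, and
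$$|\pi_k^\varepsilon(s)-\pi_k(s)|\le C\varepsilon(1+|s|).\tag{5}$$
The law parametrized by $\pi_k^\varepsilon$ is the graph of a smooth function $\rho_k$ whose derivative lies between two positive constants. For $k\in P$, it is the identity.

There is $\delta>0$ such that, for all small $\varepsilon$, all $w\in\mathbb R$ and all $(a_k^\star,b_k^\star)\in\mathcal K_k$,
$$(w-a_k^\star)(\rho_k(w)-b_k^\star)\ge\delta\big(|w-a_k^\star|+|\rho_k(w)-b_k^\star|\big)-C.\tag{6}$$
Indeed, choose $s_0$ and $\delta$ so that the point of $N_k$ with parameter $s_0$ exceeds every point of $\mathcal K_k$ by at least $3\delta$ in both coordinates, and the point with parameter $-s_0$ is smaller by the same margin. For small $\varepsilon$ and parameters $|s|\ge s_0$, the two factors in (6) have the same sign and modulus at least $2\delta$. For $|s|\le s_0$ they are bounded. This proves (6).

Let $\rho$ act componentwise. The map $D+\rho$ is smooth, Lipschitz and strongly monotone, so it has a smooth, Lipschitz, monotone inverse $\Psi$. The Jacobian of $\Psi$ has the form $G(m)$ of Lemma 2, with $m_k=1$ for $k\in P$.

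Put $g=b^\star+Da^\star$ and $\eta=g-B^\top x$, and consider
$$\dot x=(J-\varepsilon I)x+Ba,\qquad a=\Psi(\eta+e)-a^\star.\tag{7}$$
With $b=-B^\top x-Da$, the second equation says that $\rho(a+a^\star)=b+b^\star+e$. Since $\Psi$ is monotone, the distance between two solutions of (7) decays at least like $\exp(-\varepsilon t)$. The period map is thus a contraction, and (7) has a unique $T$-periodic solution. We estimate this solution uniformly in $\varepsilon$.

*Step 2: bounds on the state.* In this step, constants depend on $e$ only through a bound for $\sup_t\int_{t-1}^t|e|^2$, and do not depend on $T$.

For $k\in P$ we have $a_kb_k=a_k(a_k-e_k)\ge(a_k^2-e_k^2)/2$. Together with (6), this gives, for some $\delta'>0$,
$$a\cdot b\ge\delta'(|a|+|b|)-C(1+|e|^2).\tag{8}$$
Skew-symmetry gives
$$\frac{d}{dt}\frac{|x|^2}{2}=-\varepsilon|x|^2-a\cdot b.\tag{9}$$
Since $J^\top=-J$, the pair $(B^\top,J)$ is observable. Variation of constants and the identity $B^\top x=-b-Da$ therefore yield
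$$|x(t)|\le C\int_{t-1}^t(|a|+|b|).\tag{10}$$

Let $t$ be a time at which $|x|$ is largest. Integrating (9) over $[t-1,t]$ shows that $\int_{t-1}^t a\cdot b\le0$. Then (8) and (10) bound $|x(t)|$. Integrating (9) over an arbitrary unit interval now gives
$$\sup_t|x(t)|\le C,\qquad \sup_t\int_{t-1}^t(|a|+|b|)\le C.\tag{11}$$
These bounds would still allow impulses in the limit. The next two steps exclude them.

*Step 3: separating the source.* Define
$$w_0=\Psi(\eta),\qquad p=Bw_0.$$
By the last statement of Lemma 2, $|\Psi(\eta+e)-w_0|\le C|e|$. Hence $w_0$ and $p$ have bounded $L_1$ norm on unit intervals, and (7) becomes
$$\dot x=p+f,\qquad |f|\le C(1+|e|).\tag{12}$$

Set $a_0=w_0-a^\star$. Then $\rho(w_0)-b^\star=-B^\top x-Da_0$, so
$$a_0\cdot(\rho(w_0)-b^\star)=-x\cdot Ba_0\le C(1+|p|).$$
By (6), $|a_0|\le C(1+|p|)$. Consequently,
$$|a|+|b|\le C(1+|p|+|e|)\quad\text{almost everywhere.}\tag{13}$$
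It remains to estimate $p$.

*Step 4: the $L_2$ estimate.* In this step only, constants may depend on $T$. Define
$$\Phi(\eta)=\int_0^1\Psi(s\eta)\cdot\eta\,ds.$$
Differentiate under the integral, and compare with $\Psi(\eta)=\int_0^1\frac{d}{ds}\big(s\Psi(s\eta)\big)ds$. This gives
$$\Psi(\eta)-\nabla\Phi(\eta)=\int_0^1 s\,\big(\Psi'(s\eta)-\Psi'(s\eta)^\top\big)\eta\,ds.$$
By Lemma 2, the right side has norm at most $C|\eta|$. Thus $\Psi$ differs from a gradient by a term whose bound does not involve the slopes of the laws. We can now use the classical estimate for gradient flows [4].

The signal $\eta$ is periodic and bounded, with $\dot\eta=\dot g-B^\top\dot x$. Since $\int_0^T\nabla\Phi(\eta)\cdot\dot\eta\,dt=0$, we obtain
$$|\langle w_0,\dot\eta\rangle|\le C(1+\|\dot x\|).$$
Now $\langle w_0,\dot\eta\rangle=\langle w_0,\dot g\rangle-\langle p,\dot x\rangle$. The first term is bounded, since $\dot g$ is bounded and $w_0$ is bounded in $L_1$. Using (12),
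$$\|\dot x\|^2=\langle p,\dot x\rangle+\langle f,\dot x\rangle\le C(1+\|\dot x\|).$$
Hence $\dot x$ is bounded in $L_{2,T}$. By (12) and (13), so are $p$, $a$ and $b$.

*Step 5: the uniform estimate.* Suppose $e$ is bounded. Then $r=\dot g-B^\top f$ is bounded. Differentiating $p=B\Psi(\eta)$ and using (3) gives
$$\dot p=BG(m)(r-B^\top p)=\sum_j\alpha_j\,(z_j\cdot r-Bz_j\cdot p)\,Bz_j+BK(m)(r-B^\top p).$$
Terms with $Bz_j=0$ vanish. Every other term of the sum is a nonnegative multiple of $\Pi_jp-p$, where $\Pi_j$ projects onto the hyperplane $\zeta_j\cdot p=c_j$ with
$$\zeta_j=\frac{Bz_j}{|Bz_j|},\qquad c_j=\frac{z_j\cdot r}{|Bz_j|}.$$
The directions $\zeta_j$ are fixed, and $|c_j|\le c_0$ for a constant $c_0$.

Take the norm of Lemma 3. A short step from $p$ in the direction of the sum produces a convex combination of $p$ and the points $\Pi_jp$. Such a step does not increase the norm when $|p|_*\ge c_0$. Since $K(m)$ is bounded, the function $V=\max(|p|_*,c_0)$ satisfies $\dot V\le C(1+V)$ almost everywhere.

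By Step 3, every unit interval contains a time at which $V\le C$. Gronwall's inequality then bounds $p$ at all times, and (12) and (13) bound $\dot x$, $a$ and $b$. None of these bounds depends on $T$.

*Step 6: the limit.* We now display the dependence on $\varepsilon$. Along a sequence $\varepsilon\to0$, $x_\varepsilon$ converges uniformly to some $x$, and $\dot x_\varepsilon,a_\varepsilon,b_\varepsilon$ converge weakly to $\dot x,a,b$. The linear equations in (4) hold in the limit, as do any uniform bounds. By (9),
$$\langle a_\varepsilon,b_\varepsilon\rangle=-\varepsilon\|x_\varepsilon\|^2\to0=\langle a,b\rangle.$$
Put $w_\varepsilon=a_\varepsilon+a^\star$ and $v_\varepsilon=b_\varepsilon+b^\star+e$, with weak limits $w$ and $v$. It follows that $\langle w_\varepsilon,v_\varepsilon\rangle\to\langle w,v\rangle$.

We conclude by Minty's argument. Let $s=w+v$, and let $\pi^\varepsilon$ and $\pi$ act componentwise. Monotonicity of $\rho$ gives
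$$\langle w_\varepsilon-\pi^\varepsilon(s),\ v_\varepsilon-s+\pi^\varepsilon(s)\rangle\ge0.$$
By (5), the limit of this inequality is $-\|w-\pi(s)\|^2\ge0$. Hence $(w_k,v_k)\in N_k$ almost everywhere, and (4) is solved.

If the data are constant, the periodic solution of (7) equals each of its time shifts, by uniqueness. It is therefore constant, and so is the limit. ∎

The use of interior points in (6) is in the spirit of Brézis and Haraux [17].

### B. Pinned resistors

A feasible circuit need not have a relaxed trajectory in the interior of all its rectangles. We remove this obstacle by facial reduction [18]. Averaging over a period allows the reduction to be carried out at zero frequency, where the problem is finite dimensional.

**Lemma 4.** *In a feasible circuit, the following hold.*

1. *In every periodic relaxed trajectory, each pinned variable equals its pinned value almost everywhere.*
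2. *There is $\xi^\star\in\mathcal P$ at which every unpinned resistor variable is interior to its interval.*
3. *No resistor has two pinned variables.*
4. *There is a constant vector $\nu$, vanishing at the ports, with the following property. If $\xi$ is a trajectory of the reduced circuit with bounded resistor variables, then $\xi+\kappa\nu$ is a trajectory of the original circuit for all $\kappa$ above a threshold which depends only on the circuit and that bound.*

*Proof.* The mean of a periodic relaxed trajectory lies in $\mathcal P$. A signal with values in an interval, whose mean is an endpoint, equals that endpoint almost everywhere. This proves statement 1.

Since $\mathcal P$ is convex, each unpinned variable is interior to its interval at some point of $\mathcal P$. Averaging these points proves statement 2.

Let $Z$ be the set of pinned variables whose intervals are not single points. For $j\in Z$, set $\sigma_j=1$ if the pinned value is the lower endpoint, and $\sigma_j=-1$ otherwise. Let $\mathcal V$ be the subspace of $\mathcal D$ on which the $\dot x$-coordinates vanish, together with all resistor variables whose intervals are single points.

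Suppose $\xi\in\mathcal V$ has $\sigma_j\xi_j\ge0$ for all $j\in Z$. Then $\xi^\star+\theta\xi\in\mathcal P$ for small $\theta>0$, so $\xi_j=0$ for all $j\in Z$. Stiemke's lemma states that a subspace which meets the nonnegative orthant only at zero is orthogonal to a strictly positive vector. Hence there are $\lambda_j>0$ such that
$$\sum_{j\in Z}\sigma_j\lambda_j\xi_j=0\quad\text{on }\mathcal V.$$
Adding a suitable combination of the coordinates which define $\mathcal V$ gives a functional vanishing on $\mathcal D$. Write it as $-[\nu,\cdot]$, with $\nu\in\mathcal D$. The vector $\nu$ is supported on the states $x$ and on the partners of pinned variables. Its entry at the partner of $j\in Z$ is $-\sigma_j\lambda_j$.

Suppose a resistor has two pinned variables. By the half-line property of Section III-B, both belong to $Z$, and their signs $\sigma_j$ are opposite. The resistor then contributes a strictly negative amount to $[\nu,\nu]$. All other kinds of element contribute zero. Since $[\nu,\nu]=0$, statement 3 follows.

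Adding $\kappa\nu$ to a trajectory therefore changes neither $\dot x$, nor the ports, nor the unpinned resistors, nor any pinned variable. It moves the partner of each $j\in Z$ towards $-\sigma_j\infty$. If the partner is bounded and $\kappa$ is large, the pair lies on the half-line contained in the original law. Laws with a one-point interval are whole lines and are unchanged by the reduction. This proves statement 4. ∎

### C. Proofs of the main results

*Proof of Theorem 1.* Each of statements 2, 4 and 5 implies statement 3, which implies statement 1 by averaging. Assume, then, that the circuit is feasible, and let $e\in L_{2,T}$.

We seek a trajectory of the reduced circuit with source $e$, in the form $\xi^\star+\xi$. Here $\xi^\star$ is given by Lemma 4, and the pinned variables of $\xi$ vanish. Eliminate the pinned resistors from $\mathcal D$ and apply Lemma 1.

Each unpinned resistor has a constant reference, taken from $\xi^\star$, in the interior of its rectangle. Exchanging its two variables replaces its law by the inverse, which is again a resistor law. At a port, the source equation for $\xi$ reads
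$$a_k-b_k=\pm(e_k-u_k^\star-y_k^\star),$$
with the sign depending on whether the variables were exchanged. The ports can therefore serve as the set $P$ of Proposition 1.

The proposition provides a solution, and the eliminated variables are recovered linearly. Thus $u+y$ takes every value in $L_{2,T}$ on the monotone relation $\widehat M_T$, which is consequently maximal.

If $e$ is bounded, the trajectory is bounded independently of $T$. Lemma 4(4) converts it into a bounded trajectory of the original circuit with the same port signals. This proves statement 4 and the uniformity of the bound. Taking $e$ constant proves statement 2.

By Lemma 4(1), $M_T\subseteq\widehat M_T$. Any two pairs of $\widehat M_T$ satisfy
$$\|\Delta u\|^2+\|\Delta y\|^2\le\|\Delta u+\Delta y\|^2,$$
so a pair is determined by its source and depends continuously on it. Bounded sources are dense in $L_{2,T}$, and their pairs belong to $M_T$. Hence $M_T$ is dense in the closed relation $\widehat M_T$. This identifies the closure and proves statement 5. ∎

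*Proof of Theorem 2.* Let $\bar\xi$ be the relaxed trajectory of statement 1. By Lemma 4(1), its pinned variables take their pinned values. We seek a trajectory $\bar\xi+\xi$ of the reduced circuit in which the port voltages and the pinned variables of $\xi$ vanish.

Eliminate the ports and the pinned resistors, and apply Lemma 1. The reference given by $\bar\xi$ is Lipschitz and periodic, so it stays in a compact subset of the interior of each remaining rectangle. Proposition 1, with $P=\varnothing$, provides a bounded $\xi$. Lemma 4(4) then gives a trajectory of the original circuit with port voltage $u$.

For statement 2, the inclusion $\operatorname{dom}M_T\subseteq\mathcal U_T$ is clear. Given any $T$-periodic relaxed trajectory $\bar\xi$, consider
$$(1-\theta)(\bar\xi*\phi_\theta)+\theta\xi^\star,\qquad0<\theta<1.$$
By convexity and time-invariance, this is a smooth relaxed trajectory. Its unpinned resistors lie in the interiors of their rectangles, so statement 1 applies to it. It converges to $\bar\xi$ in $L_{2,T}$ as $\theta\to0$, which proves density.

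The proof for currents is the same, with the other port variable set to zero in the elimination. ∎

## VII. Transients and algorithmic steady-state analysis

### A. Transients

Because the bound in Theorem 1 does not depend on the period, it also controls inputs which are not periodic. Trajectories on $[0,\infty)$ are defined as before, with locally square integrable signals.

**Corollary 2.** *For each feasible monotone circuit and each $E>0$, there is a constant $C$ such that every trajectory on $[0,\infty)$ with source $|e|\le E$ satisfies*
$$|x(t)|\le|x(0)|+C\qquad\text{for all }t\ge0.$$
*If $e$ is also periodic, the port current differs from the periodic response by a signal in $L_2[0,\infty)$.*

*Proof.* For two trajectories with the same source, (2) gives
$$\frac{d}{dt}\frac{|\Delta x|^2}{2}\le-|\Delta y|^2.$$
Given $T$, extend $e|_{[0,T)}$ periodically, and let $x_T$ be the state of the periodic trajectory of Theorem 1. On $[0,T]$, we have $|x(t)|\le|x(0)|+2\sup|x_T|$, and the last term is bounded independently of $T$. For periodic $e$, integrate the displayed inequality over $[0,\infty)$. ∎

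In particular, no finite arrangement of ideal diodes and linear passive elements can accumulate unbounded energy from a bounded source with internal resistance.

### B. Computation

Splitting the lossless part of a circuit from its resistors, as in [19], expresses the periodic problem as finding a zero of the sum of two relations on $L_{2,T}$. The resistor part, including the source resistors, is maximal monotone by (1). The lossless part is maximal monotone by Corollary 1, with every resistor treated as a port. For a feasible circuit and a bounded source, Theorem 1 shows that a zero exists. This is the only further hypothesis needed for weak convergence of the Douglas–Rachford algorithm to a solution [20].

The computations in [2] use backward differences. Let $h=T/\tau$, with $\tau$ a positive integer. A *discrete trajectory* is a $T$-periodic signal, constant on each interval $((l-1)h,lh]$, which obeys the circuit equations with $\dot x$ replaced by $(x(t)-x(t-h))/h$. Since we now know that $\dot x\in L_{2,T}$, the usual error argument for implicit Euler schemes (see [21]) applies.

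**Corollary 3.** *Consider a feasible monotone circuit. Every $T$-periodic signal $e_h$ which is constant on the intervals above is the source of a discrete trajectory. Let $y_h$ be its port current. For $e\in L_{2,T}$, let $x$ and $y$ be the state and port current of a $T$-periodic trajectory of the reduced circuit with source $e$. Then*
$$\|y_h-y\|\le\|e_h-e\|+\tfrac12\sqrt h\,\|\dot x\|.$$

*Proof.* Lemma 4 applies without change to discrete trajectories. For existence, it is therefore enough to solve the discrete version of (4) with a constant reference.

Each backward Euler step for (7) is a contraction with factor $(1+\varepsilon h)^{-1}$, so the discrete regularized problem has a periodic solution. Since $\sum_l x_l\cdot(x_l-x_{l-1})\ge0$ over a period, we have $\sum_l a_l\cdot b_l\le0$. Then (8) bounds $a$ and $b$ uniformly in $\varepsilon$.

At each discrete frequency, the Fourier coefficients satisfy
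$$\big((s+\varepsilon)I-J\big)\hat x=B\hat a,\qquad B^\top\hat x=-\hat b-D\hat a,$$
where $s$ is the corresponding eigenvalue of the backward difference. Observability bounds $\hat x$. By (5), a limit point as $\varepsilon\to0$ solves the discrete problem.

For the estimate, let $\tilde x$ be the piecewise linear interpolant of the discrete state $x_h$. Its derivative is the backward difference, and $x_h-\tilde x=\vartheta\,\dot{\tilde x}$ with $0\le\vartheta(t)\le h$. Both trajectories obey the laws of the reduced circuit. Losslessness, monotonicity and periodicity give
$$\langle\Delta e-\Delta y,\Delta y\rangle\ge\langle x_h-x,\dot{\tilde x}-\dot x\rangle=\langle\vartheta\dot{\tilde x},\dot{\tilde x}-\dot x\rangle\ge-\frac h4\|\dot x\|^2.$$
Thus $\|\Delta y\|^2\le\|\Delta e\|\,\|\Delta y\|+h\|\dot x\|^2/4$, which gives the result. ∎

## VIII. Conclusions

Minty's test at zero frequency governs the periodic behavior of finite circuits with two-terminal maximal monotone resistors and linear time-invariant lossless elements. It is necessary and sufficient for the closure of the port relation to be maximal monotone, and for every bounded periodic source with internal resistance to have a periodic response. Taking the closure amounts to replacing pinned resistors by constant sources.

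The examples of Section II show that the closure cannot always be omitted, and that the result fails for general infinite dimensional lossless elements. We do not claim that internal signals are unique, and in the peak detector they are not. For ideal sources, Theorem 2 leaves undecided those inputs in $\mathcal U_T$ which have no Lipschitz interior relaxed trajectory. An exact description of these inputs, and the extension to circuits with transmission lines, are not addressed here.
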